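\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}
\allowdisplaybreaks[1]

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Information design for routing in polling systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a cyclic polling system with $N$ queues, exhaustive service, no switch-over times, Poisson arrivals, load $\rho$, and a common service time distribution with finite second moment. Selfish customers choose their queue. Waiting costs $c$ per time unit in the queue being served and $d<c$ elsewhere. We ask what an operator can achieve by committing to what it tells each customer, and we allow all signalling rules. If customers can see the server and $d>c(1-\rho)$, then all of them join the busy queue, whatever else they are told. No routing is more expensive. If $d\le c(1-\rho)$, the social optimum can be made an equilibrium. For two queues one extra bit of information suffices, and for $N$ queues recommendations suffice if the server and the polling order are hidden. Finally, for any $N$ and any fixed $0<d<c$, hiding only the server makes the exact social optimum an equilibrium at all loads close enough to one. This extends to positive position-dependent costs. With a hidden server, the exact optimum is reached by an operator who changes its recommendations after a customer disobeys. In heavy traffic, a threshold rule without this feature comes arbitrarily close.\\

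\noindent{\it Keywords:} Conservation law; customer routing; heavy traffic; information design; Nash equilibrium; polling system; social optimum.\\

\noindent{\it 2020 Mathematics subject classification:} Primary 60K25; Secondary 90B22, 91A28.
\end{abstract}

\section{Introduction}

In a polling system one server attends to several queues in turn. Such systems describe production lines, communication protocols and traffic intersections. They are well understood when every queue has its own arrival stream; see Takagi~\cite{T86} and Boon et al.~\cite{BMW11}. Much less is known when the customers choose where to wait.

Boon et al.~\cite{BWAB10} analyze arrival rates that depend on the position of the server. Adan, Kulkarni, Lee and Lefeber~\cite{AKLL} make the choice strategic. Their system has two queues and exponential service times. Waiting costs $c$ per time unit in the busy queue, where the server is, and $d$ in the idle queue. They determine Nash equilibria and compare them with socially optimal policies in three scenarios: the customers know nothing, they know where the server is, or they know the whole state. They name more queues and general service times among the directions left open.

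Behind these scenarios lies a broader question: \emph{what should the customers be told?} An operator who sees the system can reveal, coarsen or randomize its knowledge in infinitely many ways. We want to know when one of these ways leads selfish customers to the routing that a fully informed controller would impose, and when none of them has any effect.

The gap between selfish and social behavior in queues has been studied since Naor~\cite{N69}; Hassin~\cite{H16} and Economou~\cite{E21} survey the role of information. Optimization over all signalling rules follows Kamenica and Gentzkow~\cite{KG11} and Bergemann and Morris~\cite{BM16}. Lingenbrink and Iyer~\cite{LI19}, Anunrojwong et al.~\cite{AIM23} and Che and Tercieux~\cite{CT} apply it to the decision whether to enter a single queue. The social optimum is reached in~\cite{AIM23} for certain mixtures of customer types, and in~\cite{CT} with the help of admission control. The model closest to ours, apart from~\cite{AKLL}, is that of Engel and Hassin~\cite{EH17}, where customers choose between a costly queue and a cheaper virtual queue of lower priority. They solve two information scenarios, and the comparison of the cost ratio with $1-\rho$ appears there as it does in~\cite{AKLL}. We know of no earlier result on routing in polling systems that covers all information structures.

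We allow $N$ queues and any service time distribution with finite second moment. As in~\cite{AKLL}, arrivals are Poisson, service is exhaustive and switch-over times are zero. For $d<c$ our results are as follows.

\begin{enumerate}
\item[i.] {\em Visible server.} If $d>c(1-\rho)$, then under every information structure that reveals the busy queue, all customers join that queue. This is the most expensive of all policies (Theorem~\ref{th:neg}). If $d\le c(1-\rho)$ and $N=2$, one extra bit makes the social optimum an equilibrium (Theorem~\ref{th:bit}). With two queues and a visible server, information thus achieves either everything or nothing.
\item[ii.] {\em Hidden server.} Suppose that the polling order can be hidden too, which is no restriction if $N=2$. Then one linear inequality characterizes the policies that are an equilibrium of some information structure (Theorem~\ref{th:char}). The social optimum satisfies it for every $N$ if $d\le c(1-\rho)$ (Theorem~\ref{th:allN}). In the model of~\cite{AKLL}, this range of $d/c$ is sharp up to $O(\rho^2)$ in light traffic (Theorem~\ref{th:light}).
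\item[iii.] {\em Heavy traffic.} For every $N$ and fixed $0<d<c$, the exact social optimum can be made an equilibrium at all loads close enough to one. Only the server has to be hidden, and the cost may differ from one idle position to the next (Theorem~\ref{th:heavy}). At these same loads, showing the server forces everyone into the busy queue.
\end{enumerate}

In ii.\ and iii.\ the operator changes its later recommendations if a customer disobeys, a device familiar from games with a mediator~\cite{M86}. Theorem~\ref{th:plain} shows that it is not needed to come arbitrarily close to the optimum in heavy traffic.

Two features make the problem look hard. The cost of a customer depends on the decisions of those who come after her, and no explicit form of the socially optimal policy is available. We deal with the first through a conservation law that holds for every routing policy. Its ingredients are classical~\cite{B71,K65,W82}, and it is in the spirit of the pseudo-conservation laws of Boxma and Groenendijk~\cite{BG87}. We deal with the second by proving that \emph{every} sufficiently cheap policy can be made an equilibrium.

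Section~\ref{sec:mod} describes the model and Section~\ref{sec:law} gives the conservation law. Sections~\ref{sec:vis}, \ref{sec:hid} and~\ref{sec:heavy} treat the visible server, the hidden server and heavy traffic. Section~\ref{sec:num} contains an example and the questions that remain.

\section{Polling Model}\label{sec:mod}

A single server visits $N\ge2$ queues in cyclic order, without switch-over times. It serves each queue exhaustively and in order of arrival. Customers arrive in one Poisson stream of rate $\lambda$, and stay in the queue that they join. Service times are independent, identically distributed and positive, with mean $b$ and second moment $b_2<\infty$. Nobody learns anything about a service time before that service starts. We assume $\rho=\lambda b<1$, and write
\[
w=\frac{\lambda b_2}{2(1-\rho)}
\]
for the mean workload of the corresponding $M/G/1$ queue.

The queue being served is the busy queue and has position $0$. The queue $k$ steps further along the cycle has position $k$, and positions are added modulo $N$. Waiting in position $k$ costs $c_k\ge0$ per time unit, with $c_0>0$. We do not charge for time in service, which would only add a constant. We speak of \emph{equal idle costs} if $c_0=c$ and $c_1=\dots=c_{N-1}=d$ with $0\le d<c$.

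When the system is empty, the server waits at a uniformly chosen queue and then moves at once to the queue of the next customer. This customer pays nothing, and we count her as joining position $0$. The polling order is either \emph{known}, and then equal to $1,2,\dots,N$, or \emph{secret}, and then redrawn uniformly at random whenever the system empties. For $N=2$ there is no difference.

\subsection{Routing Policies}

A routing policy assigns a position $r$ to each arrival. It may use the whole observed history of the current busy period, and independent randomization. For a quantity $F_n$ attached to the $n$th customer of a busy period, the customer average is
\[
\av{F}=(1-\rho)\,E\sum_n F_n ,
\]
since a busy period contains $1/(1-\rho)$ customers on average. We write $\av{F;A}$ for $\av{F1_A}$.

Let $X_k$ be the work that an arrival finds in position $k$, where $X_0$ includes the residual service time. Let $W_k$ be the time that she waits in position $k$, and let $w_k=\av{W_k}$. Once the server reaches her queue, she waits exactly for the work that she found there. Hence $W_0=X_r$ and
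\begin{equation}\label{eq:w0}
w_0=\av{X_r}.
\end{equation}
The part of $w_0$ due to customers who join the busy queue is denoted by
\[
u=\av{X_0;\,r=0}.
\]
The cost of a policy is $C=\sum_k c_kw_k$. Its infimum over all policies is $C^*$, and a policy that attains $C^*$ is socially optimal.

\subsection{Information and Equilibrium}

An \emph{information structure} is a rule, to which the operator commits, for giving each arrival a private signal. The signal may depend on the polling order, on the observed history of the current busy period (including earlier signals and choices), and on independent randomization. A customer knows the rule and her signal, and nothing else about the state. The structure \emph{reveals the server} if every signal identifies the busy queue. The partial and complete information scenarios of~\cite{AKLL} are of this kind.

A strategy maps each signal to a probability distribution on the names $1,\dots,N$ of the queues. If all customers use it, a routing policy results. Let $\Gamma(l)$ be the expected cost of an arrival who joins position $l$, when all later customers follow the strategy. The expectation is conditional on the past, her signal and $X_0,\dots,X_{N-1}$. Then $C=\av{\Gamma(r)}$. The strategy is a (symmetric Nash) \emph{equilibrium} if
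\[
C\le\av{\Gamma(r')}
\]
whenever $r'$ is the position that some other strategy selects on the same signal.

A policy is \emph{implementable} if it results from an equilibrium of some information structure. We say that \emph{the social optimum is implementable} if there is a policy $\pi_0$ such that every policy that costs no more than $\pi_0$ is implementable. In that case all socially optimal policies are implementable, and the infimum of the equilibrium costs equals $C^*$, whether or not $C^*$ is attained.

We shall use the following symmetry. Suppose that the first customer of a busy period joins the queue where the server waits, and that all later decisions are made in terms of positions. Then the evolution in terms of positions is independent of the names of the queues. Therefore:
\begin{enumerate}
\item[(S)] Given this evolution up to an arrival, the map from positions to names is uniform on the $N$ rotations if the order is known, and on all $N!$ bijections if it is secret.
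\end{enumerate}

\section{A Conservation Law}\label{sec:law}

A customer who always joins the busy queue pays $c_0\av{X_0}$ on average. The next theorem compares this with what the others pay, however they are routed.

\begin{theorem}\label{th:law} {\bf (Conservation Law)}
Under every routing policy,
\begin{gather}
\av{X_0}=\rho w_0+(1-\rho)w,\qquad \av{X_k}=\rho w_k\quad(k\ge1),\label{eq:work}\\
\sum_{k}w_k=\sum_k\av{X_k}=w,\label{eq:total}\\
C-c_0\av{X_0}=\sum_{k\ge1}\bigl(c_k-c_0(1-\rho)\bigr)w_k.\label{eq:law}
\end{gather}
\end{theorem}

\begin{proof}
Let $[0,T]$ be a busy period and $X_k(t)$ the work in position $k$ at time $t$. Since Poisson arrivals see time averages~\cite{W82},
\[
\av{X_k}=\lambda(1-\rho)\,E\int_0^TX_k(t)\,dt .
\]
A customer with service time $S$ contributes $SW_k$ to the integral while she waits, and another $S^2/2$ during her service if $k=0$. Her waiting times are determined before her service starts, so they are independent of $S$. Hence
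\[
\av{X_k}=\rho w_k+1_{\{k=0\}}\lambda b_2/2,
\]
which is \eqref{eq:work}. The total work is that of an $M/G/1$ queue, so $\sum_k\av{X_k}=w$. Summing \eqref{eq:work} now gives $\sum_kw_k=w$. Finally,
\begin{equation}\label{eq:gap}
\av{X_0}-w_0=(1-\rho)(w-w_0)=(1-\rho)\sum_{k\ge1}w_k ,
\end{equation}
and \eqref{eq:law} follows.
\end{proof}

With equal idle costs, \eqref{eq:total} gives $C=dw+(c-d)w_0$, so policies are ranked by $w_0$. We also need the cost of joining an idle queue. Define
\begin{equation}\label{eq:gbar}
\bar\Gamma(l)=c_0X_l+\frac1{1-\rho}\sum_{k=0}^{l-1}c_{l-k}X_k,\qquad 0\le l\le N-1 .
\end{equation}

\begin{lemma}\label{lem:dev}
We always have $\Gamma(0)=c_0X_0$ and $\Gamma(l)\ge c_0X_l$. If all later arrivals join the busy queue, then $\Gamma(l)=\bar\Gamma(l)$. With equal idle costs, $\Gamma(l)\le\bar\Gamma(l)$ whatever the later arrivals do.
\end{lemma}

\begin{proof}
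The first claims hold because $W_0=X_l$. Suppose that all later arrivals join the busy queue. Then the visit to the queue now in position $k<l$ is a busy period started by the work $X_k$. It has mean $X_k/(1-\rho)$, and the customer spends it in position $l-k$. This gives $\bar\Gamma(l)$.

In general, until the server reaches her queue, it works only on $X_0+\dots+X_{l-1}$ and on later arrivals. This takes no longer than the busy period started by that work, which proves the last claim.
\end{proof}

\section{Visible Server}\label{sec:vis}

We begin with the range of costs in which information has no effect.

\begin{theorem}\label{th:neg} {\bf (Equilibria Above the Threshold)}
Consider any information structure that reveals the server.
\begin{enumerate}
\item[i.] Let $c_k>c_0(1-\rho)$ for all $k\ge1$. Then always joining the busy queue is an equilibrium, and in every equilibrium almost surely every customer joins the busy queue. The cost is $c_0w$. If $c_0=\max_kc_k$, no policy costs more.
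\item[ii.] Let $c_k<c_0(1-\rho)$ for some $k\ge1$, and let the order be known or the idle costs equal. Then always joining the busy queue is not an equilibrium.
\end{enumerate}
\end{theorem}

\begin{proof}
Always joining the busy queue is an available strategy, so every equilibrium has $C\le c_0\av{X_0}$. In case i, \eqref{eq:law} then forces $w_k=0$ for all $k\ge1$. A customer who joins an idle queue of a nonempty system waits there for a positive time, so almost surely nobody does. The statements on the cost follow from \eqref{eq:total}.

If everyone else joins the busy queue, the idle queues are empty. Lemma~\ref{lem:dev} gives $\Gamma(0)=c_0X_0$ and $\Gamma(k)=c_kX_0/(1-\rho)$ for $k\ge1$. Comparing these proves the rest.
\end{proof}

For complete information, it is noted in~\cite{AKLL} that joining the busy queue is an equilibrium when $d\ge c$. By Theorem~\ref{th:neg}, it is the only equilibrium outcome as soon as $d>c(1-\rho)$.

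\begin{remark}{\rm
Part i also holds if customers have private cost vectors, drawn independently of everything else, each with $c_k>c_0(1-\rho)$ for all $k\ge1$. Divide the equilibrium inequality of each type by its $c_0$, average over the types, and use \eqref{eq:gap}.
}\end{remark}

Now we turn to $d\le c(1-\rho)$. Call a policy \emph{even} if it decides only between ``busy'' and ``idle'', and in the second case draws the idle position uniformly at random. For $N=2$ every policy is even. In the \emph{one-bit structure} of an even policy, the operator shows the busy queue and announces the decision, $B$ or $I$. An obedient customer who hears $I$ picks an idle queue uniformly at random. After a deviation, the operator may continue with any rule that is phrased in terms of positions.

\begin{theorem}\label{th:bit} {\bf (Equilibria Below the Threshold)}
Assume equal idle costs with $d\le c(1-\rho)$, and a secret order if $N\ge3$. Obedience is an equilibrium of the one-bit structure of every even policy with
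\begin{equation}\label{eq:bench}
w_0\le\frac{\rho w}{N-1+\rho}.
\end{equation}
The even policy that always chooses ``idle'' satisfies \eqref{eq:bench} with equality. In particular, for $N=2$ the social optimum is implementable by structures that reveal the server.
\end{theorem}

\begin{proof}
By (S), whichever idle queue a customer names, its position is uniform and independent of the state. So she is indifferent among the idle queues, and two deviations remain.

If those who hear $I$ join the busy queue instead, their cost changes by
\begin{equation}\label{eq:I}
\av{\Gamma(0)-\Gamma(r);\,r\ne0}=c\av{X_0}-C=\bigl(c(1-\rho)-d\bigr)(w-w_0)\ge0 ,
\end{equation}
where we used \eqref{eq:law}.

Next let $Y=(X_1+\dots+X_{N-1})/(N-1)$. If those who hear $B$ join an idle queue instead, then by Lemma~\ref{lem:dev} their cost increases by at least $cG$, where $G=\av{Y-X_0;\,r=0}$. For an even policy, \eqref{eq:w0} reads $w_0=\av{X_0;r=0}+\av{Y;r\ne0}$. Hence, by \eqref{eq:work} and \eqref{eq:total},
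\begin{equation}\label{eq:G}
G=\av{Y}-w_0=\frac{\rho(w-w_0)}{N-1}-w_0 .
\end{equation}
Thus $G\ge0$ is equivalent to \eqref{eq:bench}. The policy that always chooses ``idle'' has $G=0$, and for $N=2$ it serves as $\pi_0$.
\end{proof}

For a natural class of policies the obedient equilibrium is also unique.

\begin{theorem}\label{th:unique} {\bf (Uniqueness)}
Let $N=2$ and $d<c(1-\rho)$. Consider a one-bit structure that, in a nonempty system, announces $B$ only if $X_1-X_0$ has positive conditional mean given the operator's information. Among the strategies that depend on the bit alone, obedience is an equilibrium, and every equilibrium leads to the same routing.
\end{theorem}

\begin{proof}
We may ignore customers who find the system empty. Those who hear $B$ strictly prefer the busy queue, by Lemma~\ref{lem:dev}, whatever the others do. So they join it. Let $p$ be the probability of joining the idle queue after hearing $I$. The case $p=0$ is excluded by Theorem~\ref{th:neg}.

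Let $p>0$. The second customer of a busy period finds $X_1=0$ and hears $I$, so $w_1>0$. The equalities in \eqref{eq:I} become
\[
p\,\av{\Gamma(0)-\Gamma(1);\,I}=\bigl(c(1-\rho)-d\bigr)w_1>0 .
\]
Hence the idle queue is strictly better after hearing $I$, and we have an equilibrium exactly when $p=1$.
\end{proof}

With exponential service times this covers the linear switching curve of~\cite{AKLL}. That policy uses the busy queue only if the idle queue is at least $\alpha$ times as long, with $\alpha>1$.

\section{Hidden Server}\label{sec:hid}

To escape Theorem~\ref{th:neg}, the operator has to hide the server. Given a policy, let the operator tell each customer only the name of the queue in the prescribed position $r$. We call this a \emph{recommendation}. Unless stated otherwise, we add a \emph{sanction}: once a customer has disobeyed, the operator recommends the busy queue until the system is empty. The sanction consists only of signals, and it is never used when everyone obeys.

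\begin{lemma}\label{lem:rec}
Let $D_k=\av{\Gamma(r+k)}$. With a known order, obeying the recommendations is an equilibrium if and only if $C\le D_k$ for $k=1,\dots,N-1$. With a secret order, it is an equilibrium if and only if $(N-1)C\le D_1+\dots+D_{N-1}$. With the sanction, $D_k=\av{\bar\Gamma(r+k)}$.
\end{lemma}

\begin{proof}
By (S), the recommended name $s$ is uniform and independent of the evolution in terms of positions. Given $s$, obedience therefore costs $C$. If the order is known, the queue named $s+k$ has position $r+k$ and costs $D_k$. If it is secret, any other named queue has position $r+k$, with $k$ uniform on $\{1,\dots,N-1\}$ and independent of that evolution. The last statement follows from Lemma~\ref{lem:dev}.
\end{proof}

This yields a description of the equilibrium outcomes of all information structures at once.

\begin{theorem}\label{th:char} {\bf (Implementable Policies)}
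Assume equal idle costs and a secret order. A policy is implementable if and only if
\begin{equation}\label{eq:char}
C\le\frac1{N-1}\sum_{k=1}^{N-1}\av{\bar\Gamma(r+k)} .
\end{equation}
For $N=2$ this condition reads
\begin{equation}\label{eq:char2}
\bigl(d-c(1-\rho)\bigr)w_1\le c(\rho w_1-w_0)+\frac{d\,u}{1-\rho}.
\end{equation}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:rec} shows that \eqref{eq:char} is sufficient. Conversely, take an equilibrium of any information structure. A customer can draw a queue from the equilibrium strategy and then join one of the other $N-1$ queues, uniformly at random. This costs $(N-1)^{-1}\sum_{k\ge1}\av{\Gamma(r+k)}$. It is at least $C$, and by Lemma~\ref{lem:dev} it is at most the right-hand side of \eqref{eq:char}.

For $N=2$ we have $\av{X_{r+1}}=w-w_0=w_1$ by \eqref{eq:w0} and \eqref{eq:total}. So \eqref{eq:char} becomes $cw_0+dw_1\le cw_1+du/(1-\rho)$, which is \eqref{eq:char2}.
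\end{proof}

In this setting, the best information structure is therefore found by solving the central routing problem under the single linear constraint \eqref{eq:char}. Below the threshold, the constraint costs nothing.

\begin{theorem}\label{th:allN} {\bf (Social Optimum Below the Threshold)}
Assume equal idle costs with $d\le c(1-\rho)$, and a secret order. Every policy with $w_0\le w/N$ is implementable. In particular, the social optimum is implementable for every $N$.
\end{theorem}

\begin{proof}
Put $\kappa=d/(c(1-\rho))\in[0,1]$. By \eqref{eq:gap},
\[
C=c\bigl(\kappa\av{X_0}+(1-\kappa)w_0\bigr).
\]
By \eqref{eq:gbar}, $\bar\Gamma(l)\ge c(\kappa X_0+(1-\kappa)X_l)$ for all $l$, including $l=0$. Moreover $\sum_{k=1}^{N-1}\av{X_{r+k}}=w-w_0$. So the right-hand side of \eqref{eq:char} is at least
\[
c\Bigl(\kappa\av{X_0}+(1-\kappa)\frac{w-w_0}{N-1}\Bigr),
\]
which is at least $C$ if $w_0\le w/N$. Routing to a uniformly chosen position gives $w_0=w/N$, and serves as $\pi_0$.
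\end{proof}

In light traffic, hiding the server hardly extends this range.

\begin{theorem}\label{th:light} {\bf (Light Traffic)}
Let $N=2$, $d<c$, and let the service times be exponential. There are constants $K$ and $\rho_1>0$ such that no socially optimal policy is implementable if $\rho<\rho_1$ and $d>c(1-\rho+K\rho^2)$.
\end{theorem}

\begin{proof}
Take $b=1$, and let $(i,j)$ be the numbers of customers that an arrival finds in the busy and the idle queue. By \eqref{eq:G},
\[
G=\av{j-i;\,r=0}=\rho w_1-w_0=\rho w-(1+\rho)w_0 .
\]
So a socially optimal policy maximizes the expected reward over a busy period, where routing to the busy queue earns $j-i$ and routing to the idle queue earns nothing. In particular it has $G\ge0$, and thus $w_1\ge w/(1+\rho)\ge\rho$.

In state $(1,1)$ neither action earns anything at once. The idle queue leads to $(1,2)$. From there one can earn at least $\rho/(1+\rho)$, the probability that the next event is an arrival. The busy queue leads to $(2,1)$. From there, another customer arrives before the system empties with probability $O(\rho)$, and she finds $j\le i$. At most four customers are then present, so the expected sum of $i+j$ over all further arrivals is $O(\rho)$. The expected reward from $(2,1)$ is thus at most $O(\rho^2)$. Hence, for small $\rho$, an optimal policy almost surely uses the idle queue in $(1,1)$.

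The total number of customers is that of an $M/M/1$ queue, so $\av{i+j;\,i+j\ge3}=O(\rho^3)$. With $u'=\av{i;\,r=0,\,j=0,\,i\le2}$ we obtain
\[
0\le G\le-u'+O(\rho^3),\qquad u\le u'+O(\rho^3).
\]
So $G$ and $u$ are $O(\rho^3)$. Since $w_1\ge\rho$, condition \eqref{eq:char2} requires $d/c\le1-\rho+O(\rho^2)$.
\end{proof}

\section{Heavy Traffic}\label{sec:heavy}

In this section $N$ and the service time distribution are fixed, and $\lambda$ increases to $1/b$. For fixed positive costs the hypothesis of Theorem~\ref{th:neg}.i eventually holds. We show that a hidden server nevertheless allows the social optimum.

The reason is as follows. A good policy postpones the end of each visit by sending many customers to the busy queue, at moments when that queue still holds a large amount of work. A customer who ignores her recommendation therefore runs a substantial risk of a very long wait in an idle queue.

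Put $\theta=b_2/(2b^2)$, so that $(1-\rho)w=\rho b\theta$. The number $\xi$ of arrivals during one service has $E\xi=\rho$ and $E\xi(\xi-1)=2\rho^2\theta\le2\theta$. Let $Z$ be the number of customers in the system at the start of a typical service. Under every policy, $Z$ is distributed as $\max(1,Q)$, where $Q$ is the number left behind by a departure from the $M/G/1$ queue. We use the classical heavy-traffic limit (see Kingman~\cite{K61}; in this form it is immediate from the Pollaczek--Khinchine formulas for $Q$):
\begin{equation}\label{eq:ht}
bZ/w\ \text{converges in distribution to a unit exponential, and } E(bZ/w)\to1 .
\end{equation}

We first construct a policy with small $w_0$. Fix $\varepsilon>0$ and an idle position $k^*$, and let $m=\lceil\varepsilon w/b\rceil$. At the start of each service, let $i$ be the number of customers in the busy queue, including the one who enters service. The \emph{threshold policy} sends the arrivals during this service to the busy queue if $i\le m$, and to position $k^*$ otherwise. At most one idle queue is nonempty, and the server moves straight to it at the end of a visit. So $w_k=0$ for $k\notin\{0,k^*\}$.

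\begin{lemma}\label{lem:thr}
Under the threshold policy, $\limsup_{\rho\to1}w_0/w\le\varepsilon$.
\end{lemma}

\begin{proof}
Within a visit, one service changes $i$ into $i-1+\xi$ if $i\le m$, and into $i-1$ if $i>m$. The visit ends when $i$ reaches $0$. Put
\[
\phi(i)=\bigl((m-i)^+\bigr)^2,\qquad \gamma=2m(1-\rho)+2\theta+1 .
\]
Note that $\gamma$ stays bounded as $\rho\to1$. For $i>m$, a service leaves $\phi$ equal to $0$. For $1\le i\le m$,
\[
E\phi(i-1+\xi)\le(m-i)^2+2(m-i)(1-\rho)+E(\xi-1)^2\le\phi(i)+\gamma .
\]
By optional stopping, the expected number of services left in the visit, starting from level $i$, is at least
\begin{equation}\label{eq:life}
\frac{m^2-\phi(i)}{\gamma}\ge\frac{m\min(i,m)}{\gamma}.
\end{equation}
A visit that starts above $m$ passes through level $m$, and then has on average at least $m^2/\gamma$ more services. Hence there are at most $\gamma/m^2$ such visits per customer.

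The waiting time accumulated in the busy queue during one service has conditional mean at most
\[
(i-1)b+\lambda b_2/2\le b\bigl(m+\theta+(i-m)^+\bigr).
\]
It remains to bound the average of $(i-m)^+$ over the services. The services with $i>m$ come in runs, in which $i$ decreases by one at each step. A run that follows a service with $i\le m$ in the same visit starts at most at level $m+\xi-1$. It contributes at most $\xi(\xi-1)/2$, so these runs contribute at most $\theta$ per service. Every other run opens a visit. For any $M>0$, its services with $i\le M$ contribute at most $M^2$ in total, and each remaining service contributes at most $Z1_{\{Z>M\}}$. Therefore
\[
\frac{w_0}{b}\le m+2\theta+\frac{\gamma M^2}{m^2}+E(Z;\,Z>M).
\]
Take $M=Kw/b$. The third term is bounded, and \eqref{eq:ht} gives
\[
\limsup_{\rho\to1}\frac{w_0}{w}\le\varepsilon+(K+1)e^{-K}.
\]
Now let $K\to\infty$.
\end{proof}

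The next lemma is the main step. It applies to arbitrary policies.

\begin{lemma}\label{lem:walk}
Let $\delta=1/(128N^2)$. As $\rho\to1$, we have $u\to\infty$, uniformly over all policies with $w_0\le\delta w$.
\end{lemma}

\begin{proof}
Number the visits to nonempty queues in a busy period by $v=1,2,\dots$. At the start of visit $v$, let $a_v$ be the number of customers in the visited queue and $z_v$ the number in the system. Set both to $0$ after the last visit. Define
\[
q=(1-\rho)E\sum_va_v,\qquad \nu=(1-\rho)E\sum_v1_{\{a_v>0\}} .
\]
Then $1-q$ is the fraction of customers who join a nonempty busy queue, and $\nu$ is the number of visits per customer.

The $a_v$ customers who open visit $v$ wait in the busy queue for a total time with conditional mean $b\,a_v(a_v-1)/2$. Hence
\[
(1-\rho)E\sum_va_v^2\le q+2w_0/b\le1+2w_0/b .
\]
Every queue that is nonempty at the start of visit $v$ is reached in one of the visits $v,\dots,v+N-1$, and loses no customer before then. So $z_v\le a_v+\dots+a_{v+N-1}$, and the Cauchy--Schwarz inequality yields
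\begin{equation}\label{eq:z2}
(1-\rho)E\sum_vz_v^2\le N^2(1+2w_0/b).
\end{equation}

Let $L>0$. Every visit begins with the start of a service. Splitting the visits according to whether $z_v\le L$, and using \eqref{eq:z2}, we get
\[
\nu\le P(Z\le L)+\frac{N^2(1+2w_0/b)}{L^2}.
\]
With $L=(w/b)^{3/4}$ and \eqref{eq:ht}, this shows that $\nu\to0$ uniformly.

We split $q$ in the same way. If $z_v>L$, then $a_v\le z_v^2/L$. If $z_v\le L$ and $1\le j\le a_v$, the number in the system at the start of the $j$th service of the visit has conditional mean $z_v-(j-1)(1-\rho)\le L$. By Markov's inequality, it is at most $2L$ with conditional probability at least $\frac12$. Different pairs $(v,j)$ belong to different services, so
\[
q\le2P(Z\le2L)+\frac{N^2(1+2w_0/b)}{L}.
\]
With $L=w/(16b)$ and $w_0\le\delta w$, we obtain, uniformly,
\[
\limsup_{\rho\to1}q\le2(1-e^{-1/8})+32N^2\delta\le\tfrac12 .
\]

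Finally, fix $K>0$. If $0<X_0(t)\le K$, then with probability $e^{-\lambda K}$ nobody arrives in $(t,t+K]$, and in that case the visit ends by time $t+K$. In each visit, the times $t$ at which its end is at most $K$ away have measure at most $K$. Since Poisson arrivals see time averages,
\[
\av{1;\,0<X_0\le K}\le\lambda Ke^{\lambda K}\nu\to0 .
\]
Consequently
\[
u\ge K\bigl(1-q-\av{1;\,0<X_0\le K}\bigr),
\]
and the right-hand side has lower limit at least $K/2$, uniformly. As $K$ is arbitrary, the lemma follows.
\end{proof}

We can now prove the main result of this section. Let $c_*=\min_{k\ge1}c_k$.

\begin{theorem}\label{th:heavy} {\bf (Social Optimum in Heavy Traffic)}
\begin{enumerate}
\item[i.] Let the order be known, and fix costs with $0<c_*<c_0$. There is a $\rho_0<1$ such that the social optimum is implementable for all $\rho\in(\rho_0,1)$. Moreover, $C^*/w\to c_*$ as $\rho\to1$.
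\item[ii.] Let the order be secret. There is a $\rho_0<1$, depending only on $N$ and the service time distribution, such that the social optimum is implementable for all $\rho\in(\rho_0,1)$ and all equal idle costs $0\le d<c$.
\end{enumerate}
In both cases recommendations with the sanction suffice.
\end{theorem}

\begin{proof}
Let $\pi_0$ be the threshold policy with $c_{k^*}=c_*$ and $\varepsilon=\delta/2$. By \eqref{eq:total}, every policy satisfies
\[
C\ge c_*w+(c_0-c_*)w_0 ,
\]
with equality for threshold policies that use $k^*$. Lemma~\ref{lem:thr}, with arbitrarily small $\varepsilon$, now shows that $C^*/w\to c_*$. It also shows that, for $\rho$ close to one, every policy that costs no more than $\pi_0$ has $w_0\le\delta w$. Consider any such policy. Since $(1-\rho)w\le b\theta$, Lemma~\ref{lem:walk} gives
\begin{equation}\label{eq:big}
\frac{u}{(1-\rho)w}\to\infty ,
\end{equation}
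uniformly over these policies and independently of the costs.

i. A customer with $r=0$ who moves $k$ places lands in position $k$, and $\bar\Gamma(k)\ge c_kX_0/(1-\rho)$. Hence, by \eqref{eq:big}, for all $\rho$ close enough to one,
\[
D_k\ge\frac{c_*u}{1-\rho}\ge w\max_lc_l\ge C,\qquad k=1,\dots,N-1 .
\]
By Lemma~\ref{lem:rec}, obedience is an equilibrium.

ii. We have $\bar\Gamma(l)\ge cX_l+1_{\{l\ne0\}}\,dX_0/(1-\rho)$. So the right-hand side of \eqref{eq:char} is at least
\[
c\,\frac{w-w_0}{N-1}+\frac{d\,u}{1-\rho}.
\]
Since $w_0\le\delta w\le w/N$, this is at least $cw_0+dw\ge C$ as soon as the ratio in \eqref{eq:big} reaches one. That condition does not involve $c$ or $d$.
\end{proof}

Theorems~\ref{th:neg} and~\ref{th:heavy} together give the price of showing the server. For fixed costs with $0<c_*<c_0$, the equilibrium cost with a visible server, divided by the infimum of the equilibrium costs with a hidden server, tends to $c_0/c_*$ as $\rho\to1$.

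The sanction allowed us to treat optimal policies without knowing them. The threshold policy can do without it.

\begin{theorem}\label{th:plain} {\bf (Recommendations Without a Sanction)}
Let the order be known, fix costs with $0<c_*<c_0$, and let $0<\varepsilon<\delta$. Suppose that the operator always recommends the queue prescribed by the threshold policy with $c_{k^*}=c_*$, whatever earlier customers did. Then obedience is an equilibrium for all $\rho$ close enough to one, and
\[
\limsup_{\rho\to1}\frac{C}{C^*}\le1+\varepsilon\,\frac{c_0-c_*}{c_*}.
\]
\end{theorem}

\begin{proof}
The bound on the cost follows from Lemma~\ref{lem:thr} and $C^*\ge c_*w$. Lemmas~\ref{lem:thr} and~\ref{lem:walk} also give $u\to\infty$.

Consider a customer with $r=0$ who finds $n$ customers waiting in the busy queue, not counting the one in service. Suppose that she joins an idle queue. The busy queue continues to evolve as in the proof of Lemma~\ref{lem:thr}, and it holds at least $n$ customers at the end of the current service. By \eqref{eq:life} and Wald's identity, the visit lasts on average at least $bm\min(n,m)/\gamma$ longer. Hence
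\[
D_k\ge\frac{c_*bm}{\gamma}\,\av{\min(n,m);\,r=0},\qquad k=1,\dots,N-1 .
\]
The residual service time has average $\lambda b_2/2\le b\theta$, so $\av{n;\,r=0}\ge u/b-\theta$. If $r=0$, then $(n-m)^+$ is at most the number of earlier arrivals during the current service. This number has average $E\xi(\xi-1)/2\le\theta$. Since $bm\ge\varepsilon w$, we conclude that, for $\rho$ close to one,
\[
\frac{D_k}{w}\ge\frac{c_*\varepsilon}{\gamma}\Bigl(\frac ub-2\theta\Bigr)\to\infty .
\]
As $C\le w\max_lc_l$, Lemma~\ref{lem:rec} completes the proof.
\end{proof}

\section{Numerical Example and Conclusions}\label{sec:num}

We take the two-queue exponential example of~\cite{AKLL}, with
\[
\lambda=0.3,\qquad 1/b=0.7,\qquad c=6,
\]
and let $d$ vary. Here $\rho=3/7$ and $w=15/14$, and the threshold is $c(1-\rho)=24/7\approx3.43$. At the value $d=1$ used in~\cite{AKLL}, the complete information equilibrium computed there differs from the social optimum. By Theorem~\ref{th:bit}, replacing the two queue lengths by one bit removes the difference. By Theorem~\ref{th:unique}, announcing the side of the linear switching curve makes that policy the only equilibrium outcome among strategies that depend on the bit alone.

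At $d=24/7$ the best equilibrium with a visible server is still socially optimal, and it costs at most $cw/(1+\rho)=4.5$ per customer. For any larger $d$, every equilibrium of every structure that reveals the server costs $cw=45/7\approx6.43$. So an arbitrarily small increase in $d$ raises the best cost with a visible server by more than $42$ percent. The size of this jump is unbounded as $\rho\to1$. Indeed, at the threshold $C=c(w_0+(1-\rho)w_1)$, and Lemma~\ref{lem:thr} shows that $C^*/(cw)\to0$.

The results suggest a simple rule for the operator of a two-queue system. Below the threshold, show the server and give one bit of advice. Above it, the server must be hidden if anything is to be gained, and at high loads recommendations then recover the entire loss.

Several questions remain. For $N\ge3$ and a visible server, Theorem~\ref{th:bit} covers only even policies with a secret order, and we have not settled whether the full social optimum is implementable below the threshold. The load $\rho_0$ in Theorem~\ref{th:heavy} is not explicit. With a hidden server the obedient equilibrium need not be unique: above the threshold, it is also an equilibrium for everyone to ignore the advice and join queue~1. Finally, we have not treated switch-over times or service times that depend on the queue, both of which change the conservation law.

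\end{document}
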